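# Empirical Rademacher Regret for Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In online supervised learning, no regret bound that depends only on the observed features can be smaller than their empirical Rademacher complexity. Foster, Rakhlin and Sridharan (2017) asked when this benchmark can be met up to a factor, what the best factor is, and whether an efficient learner attains it. For matrix classes, the last two questions were left open even for Schatten norms.

We study all unitarily invariant norms on $d\times d'$ matrices, $d\le d'$. Each such norm has an explicit index $r\le\log_2(2d)$, and we show that the best factor lies between $\Omega(\sqrt r)$ and $O(\sqrt{r+\log\log 4d})$. The upper bound is attained by an efficient deterministic learner. For Schatten, Ky Fan and all weighted Schatten norms, we remove the $\log\log$ term and determine the factor up to a universal constant. Finally, for every unitarily invariant norm, a dimension-free factor is achievable if and only if it is achievable on diagonal matrices.

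## 1 Introduction

Many prediction tasks, including collaborative filtering and multi-task learning, have matrix-valued features. At each step $t\in[T]$, a learner sees a matrix $X_t\in\mathbb R^{d\times d'}$, predicts a real number, and suffers a convex Lipschitz loss. It competes with the linear predictors $X\mapsto\langle A,X\rangle$, where $A$ ranges over the dual unit ball of a norm $\|\cdot\|$. The usual norms are *unitarily invariant*: $\|X\|=N(\sigma(X))$ for a symmetric norm $N$ of the singular values.

On i.i.d. data, the difficulty of this task is measured by the *empirical Rademacher complexity*
$$\mathrm{Rad}:=\mathbb E_\varepsilon\Big\|\sum_{t=1}^T\varepsilon_tX_t\Big\|,$$
where the $\varepsilon_t$ are independent uniform signs. Foster, Rakhlin and Sridharan [FRS17] showed that every valid regret bound depending only on the features is at least $\mathrm{Rad}$. They asked three questions. *When can a learner guarantee regret $D\cdot\mathrm{Rad}$ on every sequence? What is the best $D$? When is the learner efficient?*

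Their general method requires a Burkholder function for the norm, and they noted that no efficient one was known for the Schatten norms. We address their questions for all unitarily invariant norms. Let $D_{\rm mat}(N)$ be the best factor, and let $D_{\rm vec}(N)$ be the best factor when all features are diagonal.

**Part I: One index nearly determines the best factor.** The *index* $r$ of $N$ is the least positive integer such that the sum of any $2^r$ disjointly supported vectors has at least twice the norm of the smallest one. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

**Theorem 1.1 (Main Theorem).** *For every symmetric norm $N$ on $\mathbb R^d$ with index $r$,*
$$\tfrac19\sqrt r\;\le\; D_{\rm vec}(N)\;\le\; D_{\rm mat}(N)\;\le\; C\sqrt{r+\log\log 4d}.$$
*An efficient deterministic learner attains the upper bound.*

In particular, the factor $O(\sqrt{\log 2d})$ is efficiently achievable for every unitarily invariant norm, and this is optimal in the worst case.

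**Part II: For the standard norms, the factor is $\Theta(\sqrt r)$.** A *weighted Schatten norm* has the form $(\sum_i\omega_i\sigma_i(X)^p)^{1/p}$, where $1\le p<\infty$, $\omega_1\ge\dots\ge\omega_d\ge0$ and $\omega_1>0$. This family contains the Schatten norms, the spectral norm and the Ky Fan norms.

**Theorem 1.2.** *For every weighted Schatten norm, $D_{\rm mat}(N)=\Theta(\sqrt r)$ with universal constants. An efficient deterministic learner attains this factor.*

| Norm on the features | Factor from the general method of [FRS17] | This paper |
|---|---|---|
| Schatten $p$, $1<p<\infty$ | $O(\max\{p,\frac p{p-1}\}^2)$ | $\Theta(\sqrt{\min\{p,\log 2d\}})$ |
| Nuclear | $O(\log^2 d)$ | $\Theta(1)$ |
| Ky Fan $k$ | UMD constant of the norm | $\Theta(\sqrt{\log(2d/k)})$ |
| Any unitarily invariant norm | UMD constant of the norm | $\Omega(\sqrt r)$ and $O(\sqrt{r+\log\log 4d})$ |

*Table 1: The middle column requires a Burkholder function and carries an additional additive term. The upper bounds in the last column are efficient. The indices are computed in Appendix A.*

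**Part III: Diagonal matrices decide whether a dimension-free factor exists.**

**Theorem 1.3.** *For every symmetric norm $N$,*
$$D_{\rm mat}(N)=O\big(\sqrt r\,D_{\rm vec}(N)\big)=O\big(D_{\rm vec}(N)^2\big).$$

Thus, along any family of norms, $D_{\rm mat}$ is bounded if and only if $D_{\rm vec}$ is bounded. The proof is a black-box reduction from matrix learning to vector learning.

### 1.1 Related Work

**Rademacher regret and decoupling.** Adaptive gradient descent and diagonal AdaGrad [DHS11] attain a constant factor for the $\ell_2$ and $\ell_1$ norms on features. The closest work is [FRS17], which bounds the factor by the UMD (unconditional martingale difference) constant of the norm. With random labels, a regret bound $D\cdot\mathrm{Rad}$ becomes a one-sided decoupling inequality for dyadic martingales, of the kind studied in [Gar90, CV07]. Our lower bound adapts the classical tree example showing that $c_0$ fails such inequalities.

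**Adaptive matrix learning.** For the spectral norm on features, [FRS18] gave an efficient learner whose variance bound yields the factor $O(\sqrt{\log(d+d')})$ after tuning. For the nuclear norm on features, Shampoo [GKS18] was improved by one-sided methods [XWR+25, ALP+25, JMMM26] with regret of order $\mathrm{Tr}(\sum_tX_tX_t^\top)^{1/2}$. These methods work in a harder protocol, where the learner chooses a matrix before seeing $X_t$. Their bound can exceed $\mathrm{Rad}$ by a factor $\Omega(\sqrt d)$: on the features $e_1e_i^\top$ and $e_ie_1^\top$, $2\le i\le d$, it is at least $d-1$, while $\mathrm{Rad}=2\sqrt{d-1}$.

**Techniques.** For scalar martingales, Haghtalab, Qiao, Yang and Zhao [HQYZ24] cut time into epochs of doubling realized variance and apply an exponential inequality in each epoch. We need a matrix form of this decomposition, with projections in place of stopping times as in [Cuc71]. Section 4 combines the matrix exponential potential [Tro11, FRS18], Minsker's intrinsic-dimension device [Min17] and coin betting [OP16]. Factorizations of the kind in Lemma 5.2 are due to Cadilhac [Cad19] and Cadilhac and Ricard [CR19]. Lemma 2.3 is a form of standard lower estimates in Banach lattices [LT79]. We prove the versions that we use.

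## 2 Preliminaries

**Online prediction.** The horizon $T$ is known. At step $t$, the learner sees $X_t\in\mathbb R^{d\times d'}$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t\in[-1,1]$. Its regret is
$$\mathrm{Reg}:=\Big\|\sum_ty_tX_t\Big\|-\sum_ty_t\hat y_t=\sup_{\|A\|_*\le1}\sum_ty_t\big(\langle A,X_t\rangle-\hat y_t\big),$$
where $\|\cdot\|_*$ is the dual norm. Taking $y_t=-\ell_t'(\hat y_t)$ shows that $\mathrm{Reg}$ bounds the regret for any convex $1$-Lipschitz losses $\ell_t$. We ignore initial zero features and assume $X_1\ne0$. By Jensen's inequality, $\mathrm{Rad}\ge\|X_1\|$.

**Definition 2.1 (Optimal factor).** $D_{\rm mat}(N)$ is the infimum of all $D$ such that, for every $T$, some deterministic learner has $\mathrm{Reg}\le D\cdot\mathrm{Rad}$ on every sequence. $D_{\rm vec}(N)$ is defined in the same way for features in $(\mathbb R^d,N)$.

Randomization does not help, since a learner can play its expected prediction.

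Let $n:=d+d'$ and $J:=\log(2dT\max_t\|X_t\|_{\rm op}/\|X_1\|_{\rm op})$. Our *efficient* learners use $O(J(T\log 2d+n))$ products and spectral decompositions of $n\times n$ matrices in total, in exact arithmetic. They are given $r$ and the values of $N$ on $O(\log 2d)$ indicator vectors, or the parameters $p,\omega$.

**Symmetric norms.** A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes. It is then monotone in the absolute values of the coordinates. Inequalities and products of vectors are coordinatewise, and $\log$ is the natural logarithm.

**Definition 2.2 (Index).** The index of $N$ is the least integer $r\ge1$ such that $N(x_1+\dots+x_{2^r})\ge2\min_iN(x_i)$ for all disjointly supported $x_1,\dots,x_{2^r}\in\mathbb R^d$.

The condition holds whenever $2^r>d$, so $r\le\log_2(2d)$. The next lemma is proved in Appendix A.

**Lemma 2.3.** *Let $N$ have index $r$.*

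*(a) If $x_1,\dots,x_M$ are disjointly supported, then $\frac1M\sum_iN(x_i)\le3M^{-1/(r+1)}N(\sum_ix_i)$.*

*(b) If a random set $A\subseteq[d]$ satisfies $\Pr[i\in A]\le\delta$ for all $i$, then $\mathbb E\,N(x\mathbf 1_A)\le9\delta^{1/(r+1)}N(x)$ for every $x$.*

**Matrix facts.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in non-increasing order. We use the following facts [Bha97], where $A$ and $B$ are symmetric.

- *Fan dominance.* If $x,z\ge0$, $x$ is non-increasing, and $\sum_{i\le k}x_i\le\sum_{i\le k}z_i$ for all $k$, then $N(x)\le N(z)$.
- *Ky Fan's inequality.* The map $A\mapsto\sum_{i\le k}\lambda_i(A)$ is subadditive.
- *Weyl's inequality.* $\lambda_{a+b-1}(A+B)\le\lambda_a(A)+\lambda_b(B)$.
- *Golden–Thompson.* $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$.

We also use the noncommutative Khintchine inequality for the nuclear norm $\|\cdot\|_{S_1}$. The real version follows from the complex one by taking real parts.

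**Fact 2.4 ([LP91]).** *Any real matrices $Y_1,\dots,Y_T$ of the same shape can be written as $Y_t=A_t+B_t$ with*
$$\mathrm{Tr}\Big(\sum_tA_tA_t^\top\Big)^{1/2}+\mathrm{Tr}\Big(\sum_tB_t^\top B_t\Big)^{1/2}\le C\,\mathbb E\Big\|\sum_t\varepsilon_tY_t\Big\|_{S_1}.$$

Finally, set
$$G_t:=\begin{pmatrix}0&X_t\\X_t^\top&0\end{pmatrix},\qquad\bar\sigma_i:=\mathbb E\,\sigma_i\Big(\sum_t\varepsilon_tX_t\Big),$$
with $\bar\sigma_i:=0$ for $i>d$. The top $d$ eigenvalues of $\sum_ty_tG_t$ are the singular values of $\sum_ty_tX_t$. By Jensen's inequality, $N(\bar\sigma)\le\mathrm{Rad}$.

## 3 Technical Overview

A general symmetric norm can be sensitive to every part of the spectrum, so we must control all singular values of $\sum_ty_tX_t$ at once. The norm enters the construction only through one tuning parameter and the last of the three steps below.

**Splitting the features into variance levels.** For each threshold $2^j$, we accumulate the variance of the features and freeze a direction once its variance reaches $4^j$. Comparing consecutive thresholds splits $G_t$ online into pieces $Y_t^j$. The pieces at level $j$ have total variance $O(4^j)$. As quadratic forms, they vanish on a common subspace, whose codimension is at most a number $k_j$ that we track. The main structural result (Theorem 5.1) bounds the numbers $k_j$ jointly by the expected spectrum $\bar\sigma$.

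**Turning eigenvalues into wealth.** For each level $j$ and each power of two $\kappa$, a gambler starts betting on the labels when $k_j$ reaches $\kappa$. Earlier steps account for fewer than $\kappa$ positive eigenvalues. If later steps create $\kappa$ large eigenvalues, the gambler's wealth grows exponentially (Lemma 4.1). The spectrum is therefore bounded by a term that does not depend on the labels, plus a vector of log-wealths.

**Combining the gamblers.** A *master* must combine the bets so that its gain nearly covers the norm of the log-wealth vector. This problem involves no matrices, and the vector is constant on each of $O(\log 2d)$ blocks. Three choices of master give our three theorems.

## 4 Warmup: Matrices of Bounded Variance

We first construct a single gambler. It sees a symmetric matrix $Y_t\in\mathbb R^{n\times n}$, bets a fraction $a_t\in(-1,1)$ of its wealth, and then sees $y_t\in[-1,1]$. Its final wealth is $W:=\prod_t(1+y_ta_t)$.

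**Lemma 4.1.** *For every $\beta\ge1$ and $\kappa\in[n]$, there is a gambler with the following guarantee. Whenever $\sum_tY_t^2\preceq9I$ and $\sum_t\|Y_t\|_F^2\le18k$ for some $k\ge\kappa$,*
$$\beta\,\lambda_\kappa\Big(\sum_ty_tY_t\Big)\le10\beta^2+2\log(k/\kappa)+\log W.$$
*The gambler does not need to know $k$.*

*Proof.* Let $\varphi(x):=e^x-1-x\ge0$ and $\psi(x):=e^{-x^2/2}\sinh x$. Define
$$H_t:=\sum_{s\le t}\Big(\beta y_sY_s-\tfrac{\beta^2}2Y_s^2\Big),\qquad\delta_t:=\tfrac{\beta^2}2\|Y_t\|_F^2,\qquad c_t:=\mathrm{Tr}\big(e^{H_{t-1}}\psi(\beta Y_t)\big)-\beta\,\mathrm{Tr}\,Y_t.$$
For $|y|\le1$, convexity gives $e^{yx}\le\cosh x+y\sinh x$, and hence $e^{yx-x^2/2}\le1+y\psi(x)$. By Golden–Thompson,
$$0\le\mathrm{Tr}\,\varphi(H_t)\le\mathrm{Tr}\,\varphi(H_{t-1})+\delta_t+y_tc_t.\tag{1}$$
This holds for both $y_t=1$ and $y_t=-1$, so $|c_t|\le\mathrm{Tr}\,\varphi(H_{t-1})+\delta_t$.

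Let $Z_0:=\kappa$, $Z_t:=Z_{t-1}+2\delta_t+y_tc_t$ and $\Delta_t:=\sum_{s\le t}\delta_s$. By (1) and induction,
$$Z_t\ge\kappa+\Delta_t+\mathrm{Tr}\,\varphi(H_t).\tag{2}$$
The gambler bets $a_t:=c_t/(Z_{t-1}+2\delta_t)$, which lies in $(-1,1)$. Then
$$\frac{Z_t}{Z_{t-1}}=\Big(1+\frac{2\delta_t}{Z_{t-1}}\Big)(1+y_ta_t)\le\Big(\frac{\kappa+\Delta_t}{\kappa+\Delta_{t-1}}\Big)^2(1+y_ta_t).$$
Since $\Delta_T\le9\beta^2k$, multiplying over $t$ gives $Z_T\le\kappa(10\beta^2k/\kappa)^2W$.

Let $x:=\max\{\lambda_\kappa(H_T),0\}$. By (2), $Z_T\ge\kappa(1+\varphi(x))\ge\kappa e^x/2$. Therefore
$$x\le\log(200\beta^4)+2\log(k/\kappa)+\log W.$$
The lemma follows from $\beta\sum_ty_tY_t\preceq H_T+4.5\beta^2I$ and $\log(200\beta^4)\le5.5\beta^2$. ∎

## 5 Upper Bound the Number of Frozen Directions

Fix a threshold $\theta>0$. We process step $t$ during the time interval $[t-1,t)$, on which we write $G(s):=G_t$. The *load* $\Lambda(s)$ starts at $0$ and evolves by
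$$\Lambda'(s)=\big(\Pi(s)G(s)\Pi(s)\big)^2.$$
Here $U(s):=\ker(\theta^2I-\Lambda(s))$ is the *frozen subspace*, and $\Pi(s)$ is the orthogonal projection onto $U(s)^\perp$.

Concretely, $\Lambda$ moves linearly until the step ends or a new eigenvalue reaches $\theta^2$. The increment vanishes on $U(s)$, so frozen vectors stay frozen and $\Lambda\preceq\theta^2I$ at all times. There are at most $n$ freezing times, and each is found by an eigenvalue computation.

Define the *residual*
$$R_t:=\int_{t-1}^t\Pi(s)G_t\Pi(s)\,ds.$$
It depends only on $X_1,\dots,X_t$. Applying Cauchy–Schwarz to $\|R_tv\|_2^2$ for each vector $v$ gives
$$\sum_tR_t^2\preceq\Lambda(T)\preceq\theta^2I.\tag{3}$$
For $\theta=2^j$, we write $R_t^j$ and $U_j(t)$ for these objects, and set $h_j(t):=\dim U_j(t)$.

**Theorem 5.1.** *For every integer $k\ge1$,*
$$\sum_{j\in\mathbb Z}2^j\min\{h_j(T),k\}\le C\sum_{i\le k}\bar\sigma_i.$$

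The proof compares the online process with a factorization chosen in hindsight.

**Lemma 5.2.** *There are symmetric matrices $V_1,\dots,V_T$ and a matrix $L\succeq0$, with eigenvalues $l_1\ge\dots\ge l_n$, such that*
$$G_t=LV_t+V_tL,\qquad\sum_tV_t^2\preceq I,\qquad\sum_{a\le k}l_a\le C\sum_{i\le k}\bar\sigma_i\quad\text{for all }k\in[n].$$

**Lemma 5.3.** *For this $L$ and every threshold $\theta$,*
$$\dim U(T)\le384\sum_{a:\,l_a>\theta/4}\log(1+l_a^2/\theta^2).$$

*Proof of Theorem 5.1.* Set $l_a:=0$ for $a>n$. The thresholds $2^j<4l_{k+1}$ contribute at most $8kl_{k+1}\le8\sum_{a\le k}l_a$. For the other thresholds, only indices $a\le k$ appear in Lemma 5.3. For each such index,
$$\sum_j2^j\log(1+l_a^2/4^j)\le2\int_0^\infty\log(1+l_a^2/\theta^2)\,d\theta=2\pi l_a.$$
The total is thus at most $C\sum_{a\le k}l_a$, and Lemma 5.2 finishes the proof. ∎

### 5.1 Lemma 5.2 and the Factorization in Hindsight

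*Proof of Lemma 5.2.* For $L\succ0$, let $V_t(L)$ be the unique solution of $LV+VL=G_t$, which is symmetric. For $\eta>0$, minimize
$$\mathrm{Tr}\,L+\eta^2\,\mathrm{Tr}\,L^{-1}+\tfrac12\sum_t\langle G_t,V_t(L)\rangle$$
over $L\succ0$. The last term is nonnegative, and the first two make the sublevel sets compact, so a minimizer exists. The derivative of $\langle G_t,V_t(L)\rangle$ in a symmetric direction $\dot L$ is $-2\,\mathrm{Tr}(\dot LV_t^2)$. The minimizer therefore satisfies
$$\sum_tV_t^2=I-\eta^2L^{-2}.$$
In particular, $\sum_tV_t^2\preceq I$ and $l_a\ge\eta$ for all $a$.

Work in an eigenbasis of $L$, and let $P$ project onto the top $k$ eigenvectors. Then
$$\sum_t\langle PG_t,V_t\rangle=\sum_t\sum_{a\le k}\sum_b(l_a+l_b)(V_t)_{ab}^2\ge\sum_{a\le k}l_a\Big(1-\frac{\eta^2}{l_a^2}\Big)\ge\sum_{a\le k}l_a-k\eta.$$

For an upper bound, decompose $PG_t=A_t+B_t$ by Fact 2.4. The block row and the block column formed by the $V_t$ have operator norm at most $1$. Duality between the nuclear and operator norms gives
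$$\sum_t\langle PG_t,V_t\rangle\le C\,\mathbb E\Big\|P\sum_t\varepsilon_tG_t\Big\|_{S_1}\le2C\sum_{i\le k}\bar\sigma_i.$$
The last step holds because $P$ has rank $k$, and the nonzero singular values of $\sum_t\varepsilon_tG_t$ are those of $\sum_t\varepsilon_tX_t$, each repeated twice.

These bounds keep $L$ and the $V_t$ bounded as $\eta\to0$. A subsequential limit has all the claimed properties. ∎

### 5.2 Lemma 5.3 and a Log-Determinant Potential

*Proof of Lemma 5.3.* By scaling, assume $\theta=1$. Let $K$ be the part of $L$ with eigenvalues above $1/4$. Split $G_t=G_t^++G_t^-$, where $G_t^+:=KV_t+V_tK$. The block rows formed by $(L-K)V_t$ and by $V_t(L-K)$ each have operator norm at most $1/4$. Hence
$$\sum_t(G_t^-)^2\preceq I/4.\tag{4}$$
Extend $G^\pm$ and $V$ to continuous time in the same way as $G$, and let $B(s):=\Pi(s)G^+(s)\Pi(s)$.

**Step 1: The large part pays for the frozen directions.** Let $P$ project onto $U(T)$, and let $h:=\dim U(T)$. Then
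$$h=\mathrm{Tr}(P\Lambda(T))=\int_0^T\|\Pi G\Pi P\|_F^2\,ds.$$
Since $U(s)\subseteq U(T)$, the projections $P$ and $\Pi(s)$ commute. So (4) gives $\int\|\Pi G^-\Pi P\|_F^2\le\int\|G^-P\|_F^2\le h/4$. By the triangle inequality in $L^2$,
$$h\le4\int_0^T\|B\|_F^2\,ds.\tag{5}$$

**Step 2: A decreasing potential.** Let $\Xi(s):=I+\int_0^sB^2$. A unit vector $v\perp U(s)$ is fixed by all earlier projections. By (4) and $\Lambda\preceq I$, it satisfies
$$\Big(\int_0^s\|Bv\|_2^2\Big)^{1/2}\le(v^\top\Lambda(s)v)^{1/2}+\tfrac12\le\tfrac32.$$
The pseudoinverse $Q:=(\Pi\Xi\Pi)^\dagger$ therefore satisfies $\Pi/4\preceq Q\preceq\Pi$. The formula
$$x^\top Q(s)x=\max_{v\perp U(s)}\big(2\langle x,v\rangle-v^\top\Xi(s)v\big)$$
shows that $Q$ is non-increasing, including at freezing times. Away from the finitely many breakpoints, $Q'=-QB^2Q$.

The potential $\Psi(s):=\log\det(I+KQ(s)K)$ is thus nonnegative and non-increasing, with $\Psi(0)=\log\det(I+K^2)$. Define
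$$F:=Q^{1/2}K,\qquad E:=F(I+F^\top F)^{-1}F^\top,\qquad H:=Q^{1/2}BQ^{1/2}.$$
Then $E\succeq0$ and $I-E=(I+FF^\top)^{-1}$. Away from the breakpoints, $B^2\succeq BQB$ gives
$$-\Psi'=\mathrm{Tr}\big(EQ^{1/2}B^2Q^{1/2}\big)\ge\mathrm{Tr}(EH^2).\tag{6}$$

**Step 3: Charging to the potential.** Expanding $\mathrm{Tr}(H(I-E)H(I-E))$ and using $\mathrm{Tr}(HEHE)\ge0$, we get
$$\|H\|_F^2\le2\,\mathrm{Tr}(EH^2)+\big\|(I-E)^{1/2}H(I-E)^{1/2}\big\|_F^2.\tag{7}$$
Since $Q^{1/2}\Pi=Q^{1/2}$, we have $H=FVQ^{1/2}+Q^{1/2}VF^\top$. Both $Q^{1/2}$ and $(I-E)^{1/2}$ are contractions, so the last term of (7) is at most
$$4\big\|(I-E)^{1/2}FV\big\|_F^2=4\,\mathrm{Tr}\big(V^2\,F^\top F(I+F^\top F)^{-1}\big)\le4\,\mathrm{Tr}\big(V^2K^2(I+K^2)^{-1}\big).$$
Here we used $F^\top F=KQK\preceq K^2$ and the operator monotonicity of $x/(1+x)$.

Now integrate (7), using (6), $\sum_tV_t^2\preceq I$ and $x/(1+x)\le\log(1+x)$. This gives
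$$\int_0^T\|H\|_F^2\,ds\le6\log\det(I+K^2).$$
Finally, $Q\succeq\Pi/4$ implies $\|B\|_F^2\le16\|H\|_F^2$. Combining with (5) yields $h\le384\log\det(I+K^2)$. ∎

## 6 Upper Bound the Regret

**Levels.** Let $j_0:=\lfloor\log_2(\|X_1\|_{\rm op}/(d\sqrt T))\rfloor$. For $j\ge j_0$, define
$$Y_t^j:=R_t^{j+1}-R_t^j,\qquad k_j(t):=h_j(t)+h_{j+1}(t),\qquad k_j:=k_j(T).$$
As long as $4^j>\|\sum_{s\le t}G_s^2\|_{\rm op}$, nothing is frozen at threshold $2^j$, and $R_t^j=G_t$. So $G_t=R_t^{j_0}+\sum_{j\ge j_0}Y_t^j$, with finitely many nonzero terms.

**Fact 6.1.** *For every $j\ge j_0$:*

*(a) $\sum_t(Y_t^j)^2\preceq9\cdot4^jI$.*

*(b) Every linear combination of $Y_1^j,\dots,Y_t^j$ has at most $k_j(t)$ positive eigenvalues.*

*(c) $\sum_t\|Y_t^j\|_F^2\le18\cdot4^jk_j$.*

*Proof.* Part (a) follows from (3) and the triangle inequality for block rows.

Let $P$ project onto $U_j(t)+U_{j+1}(t)$, so that $\operatorname{rank}P\le k_j(t)$. For $s\le t$, the matrices $R_s^j$, $R_s^{j+1}$ and $G_s$ have the same compression to the range of $I-P$. Hence $(I-P)Y_s^j(I-P)=0$, and (b) follows from the Courant–Fischer formula.

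For $t=T$, the same identity gives $\|Y_s^j\|_F^2\le2\,\mathrm{Tr}(P(Y_s^j)^2)$. Summing over $s$ and applying (a) proves (c). ∎

**Gamblers.** For each $\kappa\in\{1,2,4,\dots\}$ with $2\kappa-1\le d$, let
$$I_\kappa:=\{2\kappa-1,\dots,4\kappa-2\}\cap[d].$$
These $m:=\lfloor\log_2(d+1)\rfloor$ blocks partition $[d]$.

A *cell* $c=(j,\kappa)$ becomes active at the first step $t$ with $k_j(t)\ge\kappa$. This is known before the prediction at that step. From that step on, the cell runs the gambler of Lemma 4.1, with parameters $\beta$ and $\kappa$, on the matrices $2^{-j}Y_t^j$.

Write $a_{c,t}$ for its bets, $W_{c,t}$ for its wealth after step $t$, and $W_c:=W_{c,T}$. Before activation, $a_{c,t}=0$ and $W_{c,t}=1$. Summing over the cells that are active at the end, define three nonnegative vectors in $\mathbb R^d$:
$$u:=\sum_c2^j\mathbf 1_{I_\kappa},\qquad\tilde u:=\sum_c2^j\log(k_j/\kappa)\,\mathbf 1_{I_\kappa},\qquad b:=\sum_c2^j\log(1+W_c)\,\mathbf 1_{I_\kappa}.$$

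**Definition 6.2 (Master).** Let $N_0\le N$ be a monotone seminorm that equals $N$ on nonnegative non-increasing vectors. A *master with overhead $\Gamma$* chooses $z_t\in\mathbb R$ after seeing the active cells and their bets at step $t$, and before seeing $y_t$. For every $\beta\ge1$, it guarantees
$$N_0(b)\le\sum_ty_tz_t+\Gamma N(u).$$

**Theorem 6.3.** *Given a master with overhead $\Gamma$, set $\beta:=\sqrt{r+\Gamma}$ and predict $\hat y_t:=z_t/\beta$. Then $\mathrm{Reg}\le C\sqrt{r+\Gamma}\cdot\mathrm{Rad}$ on every sequence on which the master's guarantee holds.*

We first bound the two vectors that do not depend on the labels.

**Lemma 6.4.** *$N(u)\le C\cdot\mathrm{Rad}$ and $N(\tilde u)\le Cr\cdot\mathrm{Rad}$.*

*Proof.* For $i\ge1$, let $\rho_i:=\sum_{j\ge j_0}2^j\mathbf 1[k_j\ge i]$. This sequence is non-increasing, and Theorem 5.1 gives
$$\sum_{i\le k}\rho_i=\sum_{j\ge j_0}2^j\min\{k_j,k\}\le C\sum_{i\le k}\bar\sigma_i\qquad\text{for all }k\ge1.$$

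For $\ell\ge0$, define $v^{(\ell)}\in\mathbb R^d$ by $v_i^{(\ell)}:=\rho_{2^\ell\lceil i/4\rceil}$. Every $i\in I_\kappa$ has $\lceil i/4\rceil\le\kappa$. Every active cell has $\log(k_j/\kappa)\le\sum_{\ell\ge0}\mathbf 1[k_j\ge2^\ell\kappa]$. Hence
$$u\le v^{(0)},\qquad\tilde u\le\sum_{\ell\ge0}v^{(\ell)}.$$

For $k\le d$,
$$\sum_{i\le k}v_i^{(\ell)}\le4\sum_{i\le k}\rho_{2^\ell i}\le\frac4{2^\ell}\sum_{i\le2^\ell k}\rho_i\le\frac C{2^\ell}\sum_{e=1}^{2^\ell}\sum_{i\le k}\bar\sigma_{2^\ell(i-1)+e}.$$
The vector $(\bar\sigma_{2^\ell(i-1)+e})_{i\le d}$ is a rearrangement of the restriction of $\bar\sigma$ to the residue class $e$ modulo $2^\ell$. These $2^\ell$ restrictions are disjointly supported and sum to $\bar\sigma$. Fan dominance, the triangle inequality and Lemma 2.3(a) give
$$N(v^{(\ell)})\le C\,2^{-\ell/(r+1)}N(\bar\sigma)\le C\,2^{-\ell/(r+1)}\,\mathrm{Rad}.$$
Taking $\ell=0$ proves the first claim, and summing over $\ell$ proves the second. ∎

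*Proof of Theorem 6.3.* Let $S^j:=\sum_ty_tY_t^j$ and $v_i:=\sum_{j\ge j_0}\max\{\lambda_i(S^j),0\}$ for $i\in[d]$. The vector $v$ is nonnegative and non-increasing.

By (3), $\|\sum_ty_tR_t^{j_0}\|_{\rm op}\le2^{j_0}\sqrt T\le\|X_1\|_{\rm op}/d$. Ky Fan's inequality and Fan dominance then give
$$\Big\|\sum_ty_tX_t\Big\|\le N(v)+\frac{\|X_1\|_{\rm op}}dN(\mathbf 1_{[d]})\le N_0(v)+\mathrm{Rad}.\tag{8}$$
The last step uses $N(\mathbf 1_{[d]})\le dN(e_1)$ and $\|X_1\|_{\rm op}N(e_1)\le\|X_1\|$.

Fix $j$ and $i\in I_\kappa$. If the cell $c=(j,\kappa)$ is never active, then $k_j<\kappa\le i$, and $\lambda_i(S^j)\le0$ by Fact 6.1(b).

Otherwise, write $S^j=S'+S''$, where $S'$ collects the steps strictly before activation. Fact 6.1(b) gives $\lambda_\kappa(S')\le0$. By parts (a) and (c), Lemma 4.1 applies to the remaining steps with $k=k_j$. Using Weyl's inequality,
$$\lambda_i(S^j)\le\lambda_{2\kappa-1}(S^j)\le\lambda_\kappa(S'')\le2^j\Big(10\beta+\frac{2\log(k_j/\kappa)+\log(1+W_c)}\beta\Big).$$
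The right-hand side is nonnegative, so summing over $j$ gives $v\le10\beta u+(2\tilde u+b)/\beta$.

By (8) and the master's guarantee,
$$\mathrm{Reg}\le\Big(10\beta+\frac\Gamma\beta\Big)N(u)+\frac2\beta N(\tilde u)+\mathrm{Rad}.$$
Lemma 6.4 and the choice of $\beta$ complete the proof. ∎

**Running time.** Until something freezes at a threshold, its load is the running sum $\sum_sG_s^2$, so the threshold can be instantiated when first needed. Only $O(J)$ thresholds are ever needed. Each has at most $T+n$ linear pieces and $m$ gamblers. This gives the operation count stated in Section 2.

## 7 Lower Bound the Optimal Factor

**Theorem 7.1.** *$D_{\rm vec}(N)\ge\sqrt r/9$.*

*Proof.* We use independent uniform labels in $\{\pm1\}$, so every learner has $\mathbb E\sum_ty_t\hat y_t=0$. Taking $T=1$ shows that $D_{\rm vec}(N)\ge1$, which settles the case $r=1$.

Let $r\ge2$ and $T:=r-1$. By the minimality of $r$, there are disjointly supported vectors $(w_\pi)_{\pi\in\{\pm1\}^T}$ with $N(w_\pi)\ge1$ and $N(\sum_\pi w_\pi)<2$. At step $t$, present
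$$x_t:=\sum_{\pi:\ \pi_s=y_s\text{ for all }s<t}\pi_t\,w_\pi.$$
The coefficient of $w_y$ in $\sum_ty_tx_t$ is $T$. The expected regret is therefore at least $T$.

On the other hand, fix $y$. In $\sum_t\varepsilon_tx_t$, the coefficient of each $w_\pi$ is a partial sum of $(\varepsilon_ty_t)_t$ plus one sign. By Doob's inequality,
$$\mathrm{Rad}\le2\Big(1+\mathbb E\max_{t\le T}\Big|\sum_{s\le t}\varepsilon_sy_s\Big|\Big)\le2(1+2\sqrt T)\le6\sqrt T.$$
Hence $D_{\rm vec}(N)\ge\sqrt{r-1}/6\ge\sqrt r/9$. ∎

## 8 Three Masters Prove the Main Theorems

### 8.1 Every Norm

*Proof of Theorem 1.1.* Restricting to diagonal features gives $D_{\rm vec}\le D_{\rm mat}$, and Theorem 7.1 gives the lower bound. By Theorem 6.3, it remains to construct an efficient master with overhead $2+\log m$.

Take $N_0=N$, and let $\mu_c:=2^jN(\mathbf 1_{I_\kappa})$. The master plays
$$z_t:=\frac1m\sum_c\mu_cW_{c,t-1}a_{c,t},\qquad\text{so that}\qquad\sum_ty_tz_t=\frac1m\sum_c\mu_c(W_c-1).$$
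From $\log(1+W_c)\le\log m+(1+W_c)/m$, we obtain
$$N(b)\le N(u)\log m+\frac1m\sum_c\mu_c(1+W_c)=N(u)\log m+\sum_ty_tz_t+\frac2m\sum_c\mu_c.$$
Finally, $\sum_c\mu_c=\sum_\kappa N(u\mathbf 1_{I_\kappa})\le mN(u)$. ∎

### 8.2 Weighted Schatten Norms

*Proof of Theorem 1.2.* If $2^r>d$, Theorem 1.1 already gives the claim. Otherwise, apply Definition 2.2 to $2^r$ coordinate vectors. Their sum has norm at most $2^{r/p}N(e_1)$, so $p\le r$. It thus suffices to construct an efficient master with overhead $8p$.

Take $N_0(x):=(\sum_i\omega_i|x_i|^p)^{1/p}$, without sorting the coordinates. The rearrangement inequality gives $N_0\le N$. Let $f(x):=x^{1/p}$ and $\mu_c:=2^{jp}\sum_{i\in I_\kappa}\omega_i$. Summing over the cells active at step $t$, define
$$A_t:=\sum_c\mu_c,\qquad\Phi_t:=\sum_c\mu_c(1+W_{c,t}),\qquad\Phi_t^-:=\sum_c\mu_c(1+W_{c,t-1}),$$
with $A_0=\Phi_0=0$. The master plays
$$z_t:=4p\,f'(\Phi_t^-)\sum_c\mu_cW_{c,t-1}a_{c,t},$$
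or $z_t:=0$ if $\Phi_t^-=0$.

By concavity, $f(\Phi_t)\le f(\Phi_t^-)+y_tz_t/(4p)$. We also have $\Phi_t^-=\Phi_{t-1}+2(A_t-A_{t-1})$ and $\Phi_{t-1}\ge A_{t-1}$. Concavity therefore gives
$$f(\Phi_t^-)-f(\Phi_{t-1})\le2\big(f(A_t)-f(A_{t-1})\big).$$
Summing over $t$ and using $f(A_T)\le N_0(u)\le N(u)$, we get
$$4p\,f(\Phi_T)\le\sum_ty_tz_t+8p\,N(u).\tag{9}$$

It remains to compare $N_0(b)$ with $f(\Phi_T)$. For each block, let $\nu_\kappa:=(\sum_j2^{jp}(1+W_{(j,\kappa)}))^{1/p}$, with the sum over its active cells. Each of these cells satisfies $2^j\le\nu_\kappa$ and
$$\log(1+W_{(j,\kappa)})\le p\log(\nu_\kappa/2^j)\le p\sqrt{\nu_\kappa/2^j}.$$
For $i\in I_\kappa$, it follows that $b_i\le p\sum_{j:\,2^j\le\nu_\kappa}\sqrt{2^j\nu_\kappa}\le4p\,\nu_\kappa$. Hence $N_0(b)\le4p\,f(\Phi_T)$, and (9) completes the proof. ∎

### 8.3 A Reduction to Diagonal Matrices

*Proof of Theorem 1.3.* Fix a vector learner with factor $D:=2D_{\rm vec}(N)\ge2$. We first assume that $y_t\in\{\pm1\}$, and construct a master with $N_0=N$ and overhead $CrD^2$.

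**The master.** Let $\bar a_{c,t}:=a_{c,t}W_{c,t-1}/(1+W_{c,t-1})\in(-1,1)$. Then $1+W_c=2\prod_t(1+y_t\bar a_{c,t})$. The master gives the vector learner the feature
$$x_t:=\sum_c2^j\bar a_{c,t}\mathbf 1_{I_\kappa},$$
receives its prediction $q_t$, plays $z_t:=2q_t$, and passes on the label $y_t$.

**Its overhead.** Let $\tau:=\sum_c2^j(\sum_t\bar a_{c,t}^2)\mathbf 1_{I_\kappa}$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$ and $y_t^2=1$,
$$0\le b+\tau/4\le u+\sum_ty_tx_t.$$
The vector learner's guarantee, applied to the realized features $x_t$, gives
$$N(b+\tau/4)\le N(u)+\sum_ty_tq_t+D\,\mathbb E_\varepsilon N\Big(\sum_t\varepsilon_tx_t\Big).\tag{10}$$

By Cauchy–Schwarz, $\sum_tx_{t,i}^2\le u_i\tau_i$. Write $\sum_t\varepsilon_tx_{t,i}=\zeta_i\sqrt{u_i\tau_i}$, with $\zeta_i:=0$ if $u_i\tau_i=0$. Hoeffding's inequality gives $\Pr[\zeta_i^2>s]\le2e^{-s/2}$. By Lemma 2.3(b),
$$\mathbb E\,N(u\zeta^2)\le\int_0^\infty\mathbb E\,N\big(u\mathbf 1_{\{i:\,\zeta_i^2>s\}}\big)\,ds\le Cr\,N(u).$$

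We have $|\zeta_i|\sqrt{u_i\tau_i}\le\tau_i/(8D)+2Du_i\zeta_i^2$. The last term of (10) is therefore at most
$$\tfrac18N(\tau)+CrD^2N(u)\le\tfrac12N(b+\tau/4)+CrD^2N(u).$$
Rearranging (10) yields
$$N(b)\le N(b+\tau/4)\le\sum_ty_tz_t+CrD^2N(u).$$
Theorem 6.3 now gives a matrix learner with factor $C\sqrt rD$ for labels in $\{\pm1\}$.

**General labels.** For labels in $[-1,1]$, let $\tilde y_t\in\{\pm1\}$ be independent with means $y_t$. Predict $\hat y_t:=\mathbb E\,\hat y_t'$, where $\hat y_t'$ is the prediction of the learner above on the labels $\tilde y_1,\dots,\tilde y_{t-1}$. This rule is deterministic. On every fixed sequence,
$$\sum_ty_t\hat y_t=\mathbb E\sum_t\tilde y_t\hat y_t'\ge\mathbb E\Big\|\sum_t\tilde y_tX_t\Big\|-C\sqrt rD\cdot\mathrm{Rad}\ge\Big\|\sum_ty_tX_t\Big\|-C\sqrt rD\cdot\mathrm{Rad}.$$
This proves the first bound of the theorem. The second follows from Theorem 7.1. ∎

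## 9 Discussion

For weighted Schatten norms, we have determined the best factor up to a universal constant and attained it efficiently. For arbitrary unitarily invariant norms, our bounds differ by a constant factor and an additive $O(\sqrt{\log\log 4d})$. We leave two questions open.

**Is the matrix factor within a constant of the vector factor?** Theorem 1.1 shows that it is whenever $r\ge\log\log 4d$, and Theorem 1.3 shows that it is whenever $r=O(1)$. In between, the two theorems bound the ratio only by $O((\log\log 4d)^{1/4})$. The loss in Theorem 1.3 comes from bounding the Rademacher complexity of the auxiliary features one coordinate at a time.

**Can the learner be proper?** As in the protocol of [FRS17], our learner sees $X_t$ before predicting and may output any real number. The gamblers rely on this, because the levels of $X_t$ are computed before they bet. We have not shown that the same factors hold for every norm when the learner must first commit to a matrix in the dual ball.

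## A Supplemental Materials for Section 2

### A.1 Proof of Lemma 2.3

*Part (a).* Normalize $N(\sum_ix_i)=1$. By grouping and induction on $\ell$, the sum of any $2^{r\ell}$ disjointly supported vectors has norm at least $2^\ell$ times the smallest of their norms. So fewer than $2^{r\ell}$ of the $x_i$ have norm above $2^{-\ell}$. All of them have norm at most $1$, and hence their average norm is at most $2^{-\ell}+2^{r\ell}/M$. Take $\ell:=\lfloor(\log_2M)/(r+1)\rfloor$.

*Part (b).* We may assume $\delta>0$. Let $A_1,\dots,A_M$ be independent copies of $A$, where $M:=\lceil1/(2\delta)\rceil$. The sets $A_e':=A_e\setminus\bigcup_{e'\ne e}A_{e'}$ are disjoint. Given $A_e$, each of its elements lies in $A_e'$ with probability at least $1-(M-1)\delta\ge1/2$. Jensen's inequality and monotonicity give $\mathbb E\,N(x\mathbf 1_{A_e'})\ge\frac12\mathbb E\,N(x\mathbf 1_A)$. Averaging over $e$ and applying part (a),
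$$\mathbb E\,N(x\mathbf 1_A)\le6(2\delta)^{1/(r+1)}N(x)\le9\delta^{1/(r+1)}N(x).\qquad∎$$

### A.2 The Indices in Table 1

**Schatten norms.** For $N=\ell_p$, a sum of $2^\ell$ disjointly supported vectors has norm at least $2^{\ell/p}$ times the smallest of their norms. Coordinate vectors give equality when $2^\ell\le d$. Hence $r=\min\{\lceil p\rceil,\lfloor\log_2d\rfloor+1\}$.

**Ky Fan norms.** Let $N(x)$ be the sum of the $k$ largest $|x_i|$. If $2^\ell\le d/k$, then $2^\ell$ disjoint indicator vectors of size $k$ have a sum with the same norm as each of them. So $r>\log_2(d/k)$.

If $2^\ell\ge4d/k$, then among any $2^\ell$ disjointly supported vectors, at least two have support size at most $k/2$. The norm is additive on those two, so $r\le\lceil\log_2(4d/k)\rceil$. Since $r\ge1$, we conclude that $r=\Theta(\log(2d/k))$.
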